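# Central paths that are ill-behaved for every self-concordant or logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a closed convex feasible set with nonempty interior, and a compact convex subset $S$ of its boundary with more than one point. We construct a single $C^\infty$ convex objective, with optimal set $S$, whose central path fails to converge for every self-concordant barrier of the feasible set. The path also fails to converge for the logarithmic barrier of every description of this set by finitely many differentiable concave constraints. For a self-concordant barrier with parameter $\nu$, each linear function oscillates along the path by at least $1/(96\nu^2)$ times its range on $S$. The order $\nu^{-2}$ is optimal on every bounded feasible set. For logarithmic barriers we determine all the limit sets compatible with the optimal set $S$. The examples exist in every non-quasianalytic Denjoy–Carleman class with a strongly log-convex weight, and on polyhedra this threshold is exact.

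**Key words.** Central path – Convex optimization – Self-concordant barrier – Logarithmic barrier – Denjoy–Carleman class

## 1. Introduction

A barrier method approaches the solutions of a convex problem through the minimizers of $f+\mu B$, where $f$ is the objective, $B$ is a barrier for the feasible set and $\mu\downarrow0$ [7, 15]. These minimizers form the central path. When the optimal set is nonempty and compact, the limit points of the path are optimal. It is natural to ask whether there is only one.

Several positive answers are known. McLinden [12] proved that, under strict complementarity, the limit points for the logarithmic barrier lie in the analytic center of the optimal set. Monteiro and Zhou [13] obtained convergence for analytic data. Semidefinite problems were treated by Halická, de Klerk and Roos [10], and by Graña Drummond and Peterzil [9].

Gilbert, Gonzaga and Karas [8] showed that $C^\infty$ data are not enough. On the half-plane $y\ge0$ they built convex objectives whose central paths are zig-zags of infinite variation, or antennas with infinitely many branches. Their penalties depend only on $y$, so nothing opposes a motion parallel to the optimal set. This is not the situation on an orthant, a polytope or the semidefinite cone, where the barrier pulls the path towards a center. Later, Bolte and Pauwels [4, Section 5.8] obtained a nonconvergent path for a linear objective on a square, by designing a special Legendre penalty.

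We show that nonconvergence needs neither a special feasible set nor a special barrier. Take any closed convex feasible set with nonempty interior, and any compact convex set $S$ in its boundary with more than one point. We construct one $C^\infty$ convex objective with optimal set $S$, *before the barrier is chosen*. For every $\nu$-self-concordant barrier, its central path $x(\mu)$ satisfies

$$\limsup_{\mu\downarrow0}\ell(x(\mu))-\liminf_{\mu\downarrow0}\ell(x(\mu))\ \ge\ \frac{\max_S\ell-\min_S\ell}{96\,\nu^2}$$

for all linear functions $\ell$ (Theorem 1).

Next we consider the logarithmic barrier of arbitrary differentiable concave constraints. We describe an explicit set $Z\subset S$, of the same dimension as $S$. The limit sets of central paths of convex objectives with optimal set $S$ are exactly the nonempty compact connected subsets of $Z$. The objective of Theorem 1 has all of $Z$ as its limit set, whichever constraints describe the feasible set (Theorems 2 and 3). For the single constraint $y\ge0$ one has $Z=S$, which gives a zig-zag as in [8]. We also determine all possible antennas in that setting (Theorem 4).

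Finally, we examine sharpness. The objectives can be taken in any non-quasianalytic class of Section 3, while quasianalytic data force the logarithmic path to converge. On bounded feasible sets the order $\nu^{-2}$ cannot be improved, and neither of the two inequalities defining a self-concordant barrier can be dropped.

Building counterexamples from nested convex level sets is the approach of [4] and of the earlier work discussed there. We need only an approximate interpolation of such sets. One family of instances defeating all self-concordant barriers appears in the work of Allamigeon, Gaubert and Vandame [1], which concerns iteration counts in linear programming. Our barriers are barriers for the feasible set: we do not address the epigraph formulation discussed in [8, Section 7].

## 2. Background

Let $D\subset\mathbb R^n$ be nonempty, open and convex, and fix $z_0\in D$. We study the problem

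$$\text{minimize } f(z)\quad\text{subject to } z\in\bar D,$$

where $f:\mathbb R^n\to\mathbb R$ is convex. Throughout the paper, the optimal set $S$ is a nonempty compact subset of $\partial D$, and the optimal value is normalized to $0$. We write $|\cdot|$ for the Euclidean norm, $\Delta$ for its closed unit ball, and $\operatorname{ri}S$, $\operatorname{aff}S$ for the relative interior and affine hull of $S$.

A *barrier* is a differentiable convex function $B:D\to\mathbb R$ that tends to $+\infty$ at every point of $\partial D$. The *central points* are the elements of the sets

$$\chi(\mu)=\operatorname*{argmin}_{D}\,(f+\mu B),\qquad\mu>0.$$

The *limit set* $K$ consists of all limits of sequences $w_j\in\chi(\mu_j)$ with $\mu_j\to0$. For $z\in D$ we use the affine function

$$h_z(z')=\langle\nabla B(z),z'-z\rangle .$$

By convexity,

$$h_z(z')\le B(z')-B(z)\qquad\text{for } z'\in D.\tag{1}$$

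Recall that an upper semicontinuous map with nonempty connected values sends connected sets to connected sets. The following facts are standard.

**Lemma 1.** *(i) For small $\mu$, the sets $\chi(\mu)$ are nonempty, compact, convex and uniformly bounded, and $\chi$ is upper semicontinuous. The set $K$ is a nonempty compact connected subset of $S$.*

*(ii) A central point $w$ minimizes $B$ on $D\cap\{f\le f(w)\}$, and $h_w\ge0$ on $\bar D\cap\{f\le f(w)\}$. In particular, $h_w\ge0$ on $S$.*

*(iii) For each small $\lambda>0$ there are $\mu_\lambda>0$ and $w\in\chi(\mu_\lambda)$ with $f(w)=\lambda$. Moreover, $\mu_\lambda\to0$ as $\lambda\to0$.*

*Proof.* (i) Since $S$ is compact, $f$ grows at least linearly at infinity on $\bar D$. Also, $B$ has an affine minorant. Hence, for small $\mu$, the sets $\{f+\mu B\le f(z_0)+\mu B(z_0)\}$ are compact and lie in a fixed ball. Passing to the limit in $f(w)+\mu B(w)\le f(z)+\mu B(z)$ shows that $\chi$ has a closed graph and that $K\subset S$. Finally, $K$ is the decreasing intersection of the compact connected sets $\overline{\chi((0,\mu])}$.

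(ii) The first assertion follows from the definition. For the second, differentiate $B$ at $w$ along a segment.

(iii) The function $B$ attains its minimum on $D\cap\{f\le\lambda\}$ at some $w$. As $\lambda\to0$, the point $w$ approaches $S$, so $B(w)\to\infty$. Thus, for small $\lambda$, $w$ does not minimize $B$ on $D$. Slater's condition holds, so the constraint $f\le\lambda$ has a multiplier, which must be positive. Call it $1/\mu_\lambda$. Then $f(w)=\lambda$ and $w\in\chi(\mu_\lambda)$. Comparison with $z_0$ gives $\mu_\lambda\le f(z_0)/(B(w)-B(z_0))\to0$. □

We consider two families of barriers.

A $C^3$ barrier is *$\nu$-self-concordant* [15] if, with $\|v\|_z=\langle\nabla^2B(z)v,v\rangle^{1/2}$,

$$|B'''(z)[v,v,v]|\le2\|v\|_z^3,\tag{2}$$

$$|\langle\nabla B(z),v\rangle|\le\sqrt\nu\,\|v\|_z\tag{3}$$

for all $z\in D$ and $v\in\mathbb R^n$. Then $\nu\ge1$, and the following hold for $z\in D$ [14, Theorems 4.1.5, 4.1.8, 4.2.4 and 4.2.5]:

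$$\|z'-z\|_z\le s<1\ \Longrightarrow\ z'\in D\ \text{ and }\ B(z')\le B(z)+h_z(z')+\frac{s^2}{2(1-s)},\tag{4}$$

$$z'\in D\ \Longrightarrow\ h_z(z')\le\nu,\tag{5}$$

$$z'\in D,\ h_z(z')\ge0\ \Longrightarrow\ \|z'-z\|_z\le\nu+2\sqrt\nu\le3\nu.\tag{6}$$

If $D$ contains lines, $B$ is constant along them, and these statements follow by passing to the quotient. Apply (5) and (6) to the points $z\pm v$, at least one of which satisfies $h_z\ge0$. This gives

$$|\nabla B(z)|\le\frac{\nu}{\operatorname{dist}(z,\partial D)},\qquad \|v\|_z\le\frac{3\nu|v|}{\operatorname{dist}(z,\partial D)}.\tag{7}$$

A *logarithmic barrier* is a function $B=-\sum_{i=1}^m\log c_i$, where the $c_i:\mathbb R^n\to\mathbb R$ are concave and differentiable, hence $C^1$, and $D=\{c_1>0,\dots,c_m>0\}$. It need not be self-concordant. Here

$$h_z(q)=\sum_{i=1}^m\frac{\langle\nabla c_i(z),z-q\rangle}{c_i(z)},\qquad \frac{\langle\nabla c_i(z),z-q\rangle}{c_i(z)}\le1-\frac{c_i(q)}{c_i(z)}.\tag{8}$$

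Thus (5) and the first inequality of (7) hold with $\nu=m$.

## 3. Smooth objectives with nearly prescribed level sets

This section provides the tool that turns nested convex sets into a smooth objective. We first specify the smoothness.

A *weight* is a sequence $M=(M_k)$ with $1=M_0\le M_1$ that is strongly log-convex, meaning that $M_k/k!$ is log-convex. Consider the estimates

$$|\partial^\gamma g|\le C R^{|\gamma|}M_{|\gamma|}\qquad\text{for all multi-indices }\gamma.$$

The Denjoy–Carleman class $C^{\{M\}}$ consists of the smooth functions satisfying them on each compact set for some $R$ and $C$. The smaller class $C^{(M)}$ requires them on each compact set for every $R>0$, with $C$ depending on $R$. Both classes contain the polynomials and are stable under composition (see [16]).

The weight is *quasianalytic* if $\sum M_k/M_{k+1}=\infty$. In that case the Denjoy–Carleman theorem says that a function of one variable in $C^{\{M\}}$ that vanishes on an interval is zero. Otherwise, $C^{(M)}$ contains a nonzero nonnegative function with compact support [11, Theorem 4.2].

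**In Sections 3–6, $M$ is any fixed non-quasianalytic weight.** Examples are the Gevrey weights $(k!)^s$, $s>1$.

**Lemma 2.** *(i) Given $g_1,g_2,\ldots\in C^{(M)}$, there are $\bar\varepsilon_j>0$ such that, whenever $0\le\varepsilon_j\le\bar\varepsilon_j$, the sum $\sum\varepsilon_jg_j$ belongs to $C^{(M)}$ and can be differentiated term by term.*

*(ii) There is $\theta\in C^{(M)}(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$, $\theta''>0$ on $(0,\infty)$ and $0\le\theta'\le1$.*

*(iii) Every nonempty compact convex set $C$ is the zero set of a nonnegative convex function in $C^{(M)}$ whose Hessian is positive definite outside $C$.*

*Proof.* (i) The seminorms $N_j(g)=\sup_{\gamma,\,|z|\le j}j^{|\gamma|}|\partial^\gamma g(z)|/M_{|\gamma|}$ increase with $j$. They are all finite exactly when $g\in C^{(M)}$. Take $\bar\varepsilon_j=2^{-j}/(1+N_j(g_j))$.

(ii) Take countably many nonnegative bump functions in $C^{(M)}$ whose positivity sets have union $(0,\infty)$. Sum them by (i), with positive coefficients and total integral at most $1$. Then integrate twice from $0$.

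(iii) Enumerate the affine functions $l_j$ with rational coefficients that are negative on $C$, and form $\sum\varepsilon_j\,\theta\circ l_j$ with small $\varepsilon_j>0$. If $z\notin C$, the affine functions negative on $C$ and positive at $z$ form a nonempty open set. The gradients of the $l_j$ that are positive at $z$ therefore span $\mathbb R^n$. Hence the sum is positive at $z$, with positive definite Hessian. □

**Lemma 3.** *Let $C_1\supset C_2\supset\cdots$ be compact convex sets with intersection $S$, and let $\delta_j>0$. There is a nonnegative convex $f\in C^{(M)}$, with zero set $S$ and positive definite Hessian outside $S$, such that*

$$C_j\subset\{f\le\lambda_j\}\subset C_j+\delta_j\Delta\qquad(j\ge1)$$

*for some sequence $\lambda_j$ decreasing strictly to $0$.*

*Proof.* Let $g_j$ be the function that Lemma 2(iii) associates with $C_j$. By compactness and convexity, $g_j$ has a lower bound $m_j>0$ outside $C_j+\delta_j\Delta$. Put $\lambda_0=1$. Choose successively $\varepsilon_j\in(0,\bar\varepsilon_j]$ and $\lambda_j$ with

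$$\varepsilon_j\max_{C_1}g_j\le2^{-j}\lambda_{j-1},\qquad\lambda_j=\tfrac12\min\{\lambda_{j-1},\varepsilon_jm_j\},$$

and let $f=\sum\varepsilon_jg_j$. On $C_j$ the first $j$ terms vanish, so $f\le\sum_{i>j}2^{-i}\lambda_{i-1}\le\lambda_j$. Outside $C_j+\delta_j\Delta$ we have $f\ge\varepsilon_jm_j>\lambda_j$. The other properties follow from those of the $g_j$. □

For such an objective and any barrier, $f+\mu B$ is strictly convex on $D$. For small $\mu$ the central path is therefore a continuous curve $x(\mu)$. By the implicit function theorem, it is $C^\infty$ if $B$ is.

## 4. An example for all self-concordant barriers

In this section and the next, $S\subset\partial D$ is a given compact convex set with more than one point. The level sets of our objective come in pairs. The first set of a pair is close to a thin slab over $S$. The second has the same height, but keeps only a part of the top face.

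For $p\in S$, $0\le t\le1$ and a nonempty compact convex set $A\subset S$, put

$$z_t(p)=(1-t)p+tz_0,\qquad E(A,t)=\operatorname{conv}\big(S\cup z_t(A)\big).$$

Then $E(S,t)=\{z_\tau(p):p\in S,\ 0\le\tau\le t\}$. Let $L=\max_{p\in S}|z_0-p|$, and fix $\rho>0$ with $z_0+\rho\Delta\subset D$. We have

$$E(A,t)\subset S+Lt\Delta,\qquad\operatorname{dist}(z_t(p),\partial D)\ge\rho t.\tag{9}$$

*Example 1.* Let $P$ be a countable dense subset of $\operatorname{ri}S$. Consider the nonempty sets

$$A=(1-r)\{q\in S:\ell(q)\ge a\}+rp,\tag{10}$$

where $p\in P$, the linear function $\ell$ has rational coefficients, and $a$ and $r\in(0,1]$ are rational. This countable family includes the singletons $\{p\}$, $p\in P$. Let $(A_k)$ be a sequence in which each member occurs infinitely often.

Choose $t_k\in(0,1/2]$ decreasing to $0$ with $Lt_{k+1}+t_{k+1}^2\le t_k^2$, and put

$$C_{2k-1}=E(S,t_k)+t_k^2\Delta,\qquad C_{2k}=E(A_k,t_k)+t_k^2\Delta.$$

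By (9), these sets are nested and their intersection is $S$. The objective $f$ is given by Lemma 3 with $\delta_{2k-1}=\delta_{2k}=t_k^2$. Thus

$$E(S,t_k)\subset\{f\le\lambda_{2k-1}\}\subset E(S,t_k)+2t_k^2\Delta,\tag{11}$$

$$E(A_k,t_k)\subset\{f\le\lambda_{2k}\}\subset E(A_k,t_k)+2t_k^2\Delta.\tag{12}$$

No barrier enters this definition. □

Given a barrier, Lemma 1(iii) provides, for large $k$, central points $w_k$ and $w_k'$ with

$$f(w_k)=\lambda_{2k-1},\qquad f(w_k')=\lambda_{2k}.$$

All cluster points of these two sequences belong to $K$.

For the rest of this section, $B$ is $\nu$-self-concordant. The constants in $O(\cdot)$ may depend on $B$, but not on $k$ or on the points of $S$ involved. We begin by showing that the slope of $B$ towards $S$ is at least that of a logarithm.

**Lemma 4.** *If $z=(1-t)p+tz'$ with $p\in S$, $z'\in z_0+\rho\Delta$ and $0<t\le1$, then $h_z(p)\ge1-O(t)$, uniformly in $p$ and $z'$.*

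*Proof.* Let $\phi(s)=B(p+s(z'-p))$ for $0<s\le1$. Since $p\notin D$, (4) gives $s^2\phi''(s)\ge1$. Hence $\phi'(1)-\phi'(t)\ge1/t-1$, and

$$h_z(p)=-t\phi'(t)\ge1-t(1+\phi'(1)).$$

The number $\phi'(1)=\langle\nabla B(z'),z'-p\rangle$ is bounded by compactness. □

**Lemma 5.** *Write $t=t_k$ and $w=w_k$. There is $u=u_k\in S$ such that, as $k\to\infty$:*

*(i) $|w-z_t(u)|=O(t^2)$;*

*(ii) $|\nabla B(w)|=O(1/t)$, $\ \|z_t(u)-w\|_w=O(t)$ and $|h_w(z_t(u))|=O(t)$;*

*(iii) $h_w(z_t(q))\ge0$ and $h_w(q)\ge1-O(t)$ for all $q\in S$.*

*Proof.* (i) By (11), $w=z_\tau(u)+e$ with $u\in S$, $0\le\tau\le t$ and $|e|\le2t^2$. Let $\bar w=z_t(u)$, so that $z_\tau(u)=(\tau/t)\bar w+(1-\tau/t)u$. By (11) and Lemma 1(ii), $B(w)\le B(\bar w)$. Hence (1) gives

$$0\ge h_{\bar w}(w)=(1-\tau/t)\,h_{\bar w}(u)+\langle\nabla B(\bar w),e\rangle.$$

The last term is $O(t)$ by (7) and (9), and $h_{\bar w}(u)\ge1-O(t)$ by Lemma 4. Therefore $1-\tau/t=O(t)$, which proves (i).

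(ii) By (i) and (9), $\operatorname{dist}(w,\partial D)\ge\rho t/2$ for large $k$. Apply (7).

(iii) The first inequality follows from (11) and Lemma 1(ii). By (i), $w=(1-t)u+tz'$ with $|z'-z_0|=O(t)$. Lemma 4 then gives $h_w(u)\ge1-O(t)$. Since $h_w$ is affine,

$$(1-t)\big(h_w(q)-h_w(u)\big)=h_w(z_t(q))-h_w(z_t(u))\ge-O(t).\qquad\square$$

We can now compare the two central points of a pair. When the top face is contracted by a fraction $r$, the central point must either follow it or slide down towards $S$. Beyond a linear term common to both choices, following costs $O(\nu^2r^2)$ in barrier value, while sliding costs an amount of order $r$.

**Theorem 1.** *Let $D$ be open and convex, and let $S\subset\partial D$ be compact and convex with more than one point. The convex objective $f\in C^{(M)}$ of Example 1 has optimal set $S$. For every $\nu$, every $\nu$-self-concordant barrier on $D$ and every linear function $\ell$, its central path satisfies*

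$$\limsup_{\mu\downarrow0}\ell(x(\mu))-\liminf_{\mu\downarrow0}\ell(x(\mu))\ \ge\ \frac{\max_S\ell-\min_S\ell}{96\,\nu^2}.\tag{13}$$

*In particular, the path does not converge, it has infinite length, and its limit set affinely spans $\operatorname{aff}S$.*

*Proof.* Put $\ell_-=\min_K\ell$, $\ell_+=\max_K\ell$ and $W=\max_S\ell-\min_S\ell$. The left side of (13) is $\ell_+-\ell_-$. Both sides are continuous in $\ell$, so we may assume that $\ell$ has rational coefficients. We have $(\max_S\ell-\ell_-)+(\ell_+-\min_S\ell)\ge W$. Replacing $\ell$ by $-\ell$ if necessary, we may therefore assume that

$$\max_S\ell-\ell_-\ge W/2.\tag{14}$$

Fix $p\in P$ and rational numbers $a<\ell_-$ and $0<r\le1/(24\nu^2)$. Let $A$ be the set (10), and let $k\to\infty$ along the indices with $A_k=A$. Write $t,w,w',u$ for $t_k,w_k,w_k',u_k$, and put $\sigma=h_w(z_t(p))$. By Lemma 5(iii), (5) and (6),

$$0\le\sigma\le\nu,\qquad\|z_t(p)-w\|_w\le3\nu.$$

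We first bound $h_w(w')$ from above. Since $|w-u|\to0$ and the cluster points of $w$ lie in $K$, we have $\ell(u)\ge a$ for large $k$. Hence

$$v=(1-r)z_t(u)+rz_t(p)$$

belongs to $z_t(A)$. By (12) and Lemma 1(ii), $B(w')\le B(v)$. Lemma 5(ii) gives $h_w(v)=r\sigma+O(t)$ and $\|v-w\|_w\le3\nu r+O(t)$. As $3\nu r\le1/8$, we can apply (1) and (4):

$$h_w(w')\le B(v)-B(w)\le r\sigma+\frac{9\nu^2r^2}{2(1-3\nu r)}+O(t).\tag{15}$$

Next we bound it from below. By (12),

$$w'=(1-\alpha)\big[(1-r)z_t(q)+rz_t(p)\big]+\alpha q'+e,\tag{16}$$

where $\alpha\in[0,1]$, $q,q'\in S$, $\ell(q)\ge a$ and $|e|\le2t^2$. Lemma 5(ii) and (iii) yield

$$h_w(w')\ge(1-\alpha)r\sigma+\alpha-O(t).$$

Compare this with (15), and use $r\sigma\le1/24$, $3\nu r\le1/8$ and $9\nu^2r\le3/8$. We obtain

$$\alpha\le\frac{(3/8)\,r}{2\cdot(7/8)\cdot(23/24)}+O(t)\le\frac r4+O(t).$$

Applying $\ell$ to (16) now gives

$$\ell(w')\ge(1-r)a+r\ell(p)-\alpha W-O(t).$$

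In the limit, $\ell_+\ge(1-r)a+r\ell(p)-rW/4$. Let $a\uparrow\ell_-$ and $\ell(p)\to\max_S\ell$. By (14),

$$\ell_+-\ell_-\ge r\big(\max_S\ell-\ell_-\big)-rW/4\ge rW/4.$$

Letting $r\to1/(24\nu^2)$ proves (13). By (13), a linear function that is constant on $K$ is constant on $S$, and the last assertions follow. □

The theorem applies to every convex feasible set with interior points whose boundary contains a segment. On any other such set, an optimal set contained in the boundary is a single point, and the path converges by Lemma 1.

The gradient of $f$ vanishes on $S$, so strict complementarity fails. This cannot be avoided in general: on a polytope, strict complementarity makes the logarithmic path converge [12].

## 5. Limit sets for logarithmic barriers

We now let $B=-\sum_{i=1}^m\log c_i$ be any logarithmic barrier on $D$, and find all the limit sets that it allows. Put

$$I=\{i:c_i\text{ is not identically zero on }S\},\qquad\kappa=m-|I|,$$

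$$S_+=\{p\in S:c_i(p)>0\text{ for all }i\in I\},\qquad\beta=-\sum_{i\in I}\log c_i.$$

By concavity, $\operatorname{ri}S\subset S_+$. Since $S$ does not meet $D$, it follows that $\kappa\ge1$. The function

$$G(p)=\max_{q\in S}\,\langle\nabla\beta(p),p-q\rangle$$

is continuous and nonnegative on $S_+$. It vanishes exactly on the analytic center of $S$, that is, at the minimizers of $\beta$ on $S_+$. Define

$$Z=\{p\in S_+:G(p)\le\kappa\},\qquad Z^\circ=\{p\in\operatorname{ri}S:G(p)<\kappa\}.\tag{17}$$

The set $Z^\circ$ is open in $\operatorname{aff}S$.

**Lemma 6.** *For every convex objective with optimal set $S$, the limit set is contained in $Z$.*

*Proof.* Let $w$ be central and $q\in S$, so that $h_w(q)\ge0$. By (8), $\sum_ic_i(q)/c_i(w)\le m$. Hence $c_i(w)\ge\max_Sc_i/m$, and every limit point lies in $S_+$. Each of the $\kappa$ terms of (8) with $i\notin I$ is at most $1$. Therefore $\langle\nabla\beta(w),w-q\rangle\le\kappa$, and we pass to the limit. □

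The next lemma shows that the bound on those $\kappa$ terms is attained along segments issuing from $\operatorname{ri}S$.

**Lemma 7.** *As $t\downarrow0$,*

$$h_{z_t(p)}(q)\to\kappa-\langle\nabla\beta(p),p-q\rangle,$$

*uniformly for $q\in S$ and $p$ in a compact subset of $\operatorname{ri}S$.*

*Proof.* The terms of (8) with $i\in I$ converge by continuity. Fix $i\notin I$. We show that the corresponding term tends to $1$.

Let $l$ be the affine function tangent to $c_i$ at some point of $S$. Since $c_i=0$ on the convex set $S$, also $l=0$ on $S$. The function $g=l-c_i$ is convex, nonnegative, $C^1$ and zero on $S$. Thus $\nabla g=0$ on $S$, and $g(z)=o(\operatorname{dist}(z,S))$ near $S$.

Let $z=z_t(p)$. Then $l(z)=t\,l(z_0)$, where $l(z_0)\ge c_i(z_0)>0$. Hence $c_i(z)=t\,l(z_0)+o(t)$, and

$$\langle\nabla c_i(z),z-q\rangle=t\,l(z_0)-\langle\nabla g(z),z-p\rangle-\langle\nabla g(z),p-q\rangle.$$

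The second term on the right is $o(t)$. For the third, choose $\eta>0$ such that $p\pm\eta(p-q)\in S$ for all the $p$ and $q$ considered. The points $z\pm\eta(p-q)$ are within $Lt$ of $S$, so convexity gives

$$\pm\eta\langle\nabla g(z),p-q\rangle\le g(z\pm\eta(p-q))-g(z)=o(t).\qquad\square$$

We also need to approximate connected subsets of $Z$ from within $Z^\circ$. For this we minimize $\beta$ over a contracted copy of $S$, which is the basic step of the contracting-point methods of Doikov and Nesterov [5].

**Lemma 8.** *Let $K\subset Z$ be nonempty, compact and connected, and let $d=\operatorname{diam}S$. There are connected sets $U_1\supset U_2\supset\cdots$, contained in $Z^\circ$ and open in $\operatorname{aff}S$, such that*

$$K\subset\bar U_j\subset K+(d/j)\Delta.$$

*Proof.* For $p\in K$ and $0<\eta<1$, the set $p+\eta(S-p)$ lies in $S_+$ by concavity. Let $\Phi(p,\eta)$ be the set of minimizers of $\beta$ on it. The map $\Phi$ is upper semicontinuous, with nonempty compact convex values.

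Let $p'=p+\eta(u-p)\in\Phi(p,\eta)$, with $u\in S$. Optimality gives $\langle\nabla\beta(p'),q-u\rangle\ge0$ for all $q\in S$. Together with the monotonicity of $\nabla\beta$, this yields

$$\begin{aligned}G(p')&=\langle\nabla\beta(p'),p'-u\rangle=(1-\eta)\langle\nabla\beta(p'),p-u\rangle\\&\le(1-\eta)\langle\nabla\beta(p),p-u\rangle\le(1-\eta)\kappa<\kappa.\end{aligned}$$

The sets $Y_j=\Phi(K\times(0,1/j))$ are connected and decreasing, and their closures contain $K$. By the last inequality, $Y_j$ lies in

$$\{p\in S_+:G(p)<\kappa,\ \operatorname{dist}(p,K)<d/j\},$$

which is open in $S$. Let $V_j$ be the connected component of this set that contains $Y_j$. The $V_j$ are open in $S$ and decreasing.

Take $U_j=V_j\cap\operatorname{ri}S$, which is dense in $V_j$. Any two points of $U_j$ are joined by a finite chain of overlapping relatively open balls of $S$ contained in $V_j$. The intersections of these balls with $\operatorname{ri}S$ are convex and still overlap. Hence $U_j$ is connected. □

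Applied to singletons, Lemma 8 shows that $Z^\circ$ is dense in $Z$. By Lemmas 1 and 6, both sets are nonempty.

**Theorem 2.** *For the objective of Example 1 and every logarithmic barrier on $D$, the limit set is the set $Z$ of (17). In particular, it has nonempty interior in $\operatorname{aff}S$.*

*Proof.* Let $p\in P\cap Z^\circ$, and let $k\to\infty$ along the indices with $A_k=\{p\}$. Write $t=t_k$ and $z=z_t(p)$. By Lemma 7, there is $\gamma>0$ such that $h_z\ge\gamma$ on $S$ for large $k$. By (12),

$$w_k'=(1-\alpha)z+\alpha q+e,\qquad\alpha\in[0,1],\quad q\in S,\quad|e|\le2t^2,$$

and $B(w_k')\le B(z)$. Since $|\nabla B(z)|\le m/(\rho t)$, (1) gives $0\ge h_z(w_k')\ge\alpha\gamma-O(t)$. Thus $\alpha\to0$ and $w_k'\to p$.

The closed set $K$ therefore contains $P\cap Z^\circ$, hence $Z$. Lemma 6 gives the reverse inclusion. □

**Theorem 3.** *Fix a logarithmic barrier on $D$ and a compact convex set $S\subset\partial D$ with more than one point. For a set $K$, the following are equivalent.*

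*(i) $K$ is the limit set for some convex objective with optimal set $S$.*

*(ii) $K$ is a nonempty compact connected subset of $Z$.*

*(iii) $K$ is the limit set for some convex objective in $C^{(M)}$, with optimal set $S$ and positive definite Hessian outside $S$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Lemmas 1 and 6. Assume (ii). We construct a curve in $D$ with limit set $K$, and then force the central path to follow it.

Let $U_j$ be given by Lemma 8. Choose consecutive polygonal paths $\Pi_j\subset U_j$ such that $\Pi_j$ passes within $1/j$ of every point of $K$ and ends in $U_{j+1}$. By Lemma 7, there is $s_j>0$ such that $h_{z_t(p)}>0$ on $S$ whenever $p\in\Pi_j$ and $0<t\le e^{-s_j}$.

Increase the $s_j$ so that they tend to infinity and $\Pi_j$ can be traversed during $[s_j,s_{j+1}]$ at a constant speed smaller than its distance to the relative boundary of $S$. This defines a piecewise affine map $\pi:[s_1,\infty)\to Z^\circ$. Put

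$$\xi(s)=z_{e^{-s}}(\pi(s))\in D.$$

The cluster points of $\xi$ at infinity form the set $K$, and $h_{\xi(s)}>0$ on $S$. By the choice of speed, except at the breakpoints,

$$\xi'(s)+\xi(s)=\pi(s)+(1-e^{-s})\pi'(s)\in S.$$

Integrating gives $\xi(s')\in e^{s-s'}\xi(s)+(1-e^{s-s'})S$ for $s'>s$. Hence the sets $\operatorname{conv}(S\cup\{\xi(s)\})$ decrease to $S$.

On each compact interval, $B\circ\xi$ is uniformly continuous and $\min_Sh_{\xi(s)}$ has a positive lower bound. We can therefore sample $\xi$, at times increasing to infinity, so finely that the samples $\xi_j$ still have $K$ as their set of cluster points and

$$B(\xi_{j+1})-B(\xi_j)=o(\gamma_j),\qquad\text{where }\gamma_j=\min_Sh_{\xi_j}>0.$$

Choose $\delta_j\to0$ with $\delta_j|\nabla B(\xi_j)|=o(\gamma_j)$. Apply Lemma 3 to $C_j=\operatorname{conv}(S\cup\{\xi_j\})$.

Let $w=x(\mu)$ for the resulting objective, with $\mu$ small. Define $j$ by $\lambda_{j+1}<f(w)\le\lambda_j$. Then $j\to\infty$ as $\mu\to0$. Since $f(\xi_{j+1})\le\lambda_{j+1}$, we have $B(w)\le B(\xi_{j+1})$. Also $w=(1-\alpha)\xi_j+\alpha q+e$ with $\alpha\in[0,1]$, $q\in S$ and $|e|\le\delta_j$. By (1),

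$$\alpha\gamma_j-\delta_j|\nabla B(\xi_j)|\le h_{\xi_j}(w)\le B(\xi_{j+1})-B(\xi_j).$$

Thus $\alpha\to0$ and $|w-\xi_j|\to0$. By Lemma 1(iii), every large $j$ occurs, for parameters tending to $0$. The limit set is therefore $K$. □

*Example 2.* For affine constraints, (17) becomes

$$Z=\Big\{p\in S_+:\ \sum_{i\in I}\frac{c_i(q)}{c_i(p)}\le m\ \text{ for all }q\in S\Big\}.$$

Take the barrier $-\log x-\log y$ on the positive quadrant, and $S=[0,2]\times\{0\}$. The analytic center is $(2,0)$, and $Z=[1,2]\times\{0\}$. A smooth convex objective can make the path oscillate over any closed subinterval of $Z$. No convex objective with this optimal set has a limit point with $x<1$.

## 6. Antennas and other paths in a half-space

We return to the problem of [8]: minimize $F(x,y)$ subject to $y\ge0$, now with $x\in\mathbb R^d$. For penalties depending only on $y$, the path is described by the sets $\operatorname{argmin}_xF(x,y)$. Here the entire path can be prescribed. For continuous single-valued maps, and without smoothness of $F$, such a realization is due to Baes, Diehl and Necoara [3].

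**Theorem 4.** *Let $\Gamma\subset\mathbb R^d\times[0,1]$ have sections $\Gamma_y$, with $\Gamma_0$ nonempty and bounded. There is a convex $F:\mathbb R^{d+1}\to\mathbb R$ such that*

$$\operatorname*{argmin}_xF(x,y)=\Gamma_y\qquad(0\le y\le1)$$

*if and only if $\Gamma$ is compact and its sections are nonempty and convex. In that case $F$ can be chosen in $C^{(M)}$, with $\min_xF(x,y)=y+y^2$ on $[0,1]$, so that strict complementarity holds.*

*Proof.* Suppose that $F$ exists. A recession direction of a sublevel set of $F$ in $\mathbb R^d\times[0,1]$ is horizontal, and is then a recession direction of $\Gamma_0$. These sublevel sets are therefore compact, and each $\Gamma_y$ is nonempty and convex. The set $\Gamma$ is closed by continuity. It is bounded because $F\le\max_{0\le y\le1}F(0,y)$ on it.

Conversely, let $(\bar x,\bar y)\in(\mathbb R^d\times[0,1])\setminus\Gamma$. Choose an affine function $l(x)$ that is positive at $\bar x$ and negative on $\Gamma_{\bar y}$. By compactness of $\Gamma$, the function $\varphi(x,y)=l(x)-N(y-\bar y)^2$ is nonpositive on $\Gamma$ for large $N$. It is positive at $(\bar x,\bar y)$.

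Countably many such functions $\varphi_j$, with constants $N_j$, have positivity sets covering $(\mathbb R^d\times[0,1])\setminus\Gamma$. Using Lemma 2, put

$$F=y+y^2+\sum_j\varepsilon_j\,\theta\circ\varphi_j,\qquad\varepsilon_j>0,\quad\sum_j\varepsilon_jN_j\le1.$$

Since $\theta''\ge0$ and $\theta'\le1$, each function $\theta\circ\varphi_j+N_jy^2$ has a positive semidefinite Hessian. Hence $F$ is convex. Finally $F\ge y+y^2$, and in $\mathbb R^d\times[0,1]$ equality holds exactly on $\Gamma$. □

For instance, the path can be the graph of a continuous nowhere differentiable function. It can also be an antenna with a branch at every rational height: take $\Gamma_y=[-1/j,1/j]$ if $y=i/j$ in lowest terms, and $\Gamma_y=\{0\}$ otherwise.

## 7. Sharpness results

We finish with three limits on possible improvements: the smoothness of the data, the order $\nu^{-2}$, and the class of barriers.

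### Quasianalytic data

We use the theorem of Rolin, Speissegger and Wilkie [17]. For a quasianalytic weight $M$, it states that the restrictions to compact boxes of the functions in $C^{\{M\}}$ are definable in one o-minimal expansion of the real field. In such a structure, a definable real function on $(0,\mu_0)$ is monotone near $0$ [6, Chapter 3]. The use of o-minimality for central paths with analytic data goes back to [9].

**Theorem 5.** *Let $M$ be quasianalytic, and let $f,-c_1,\dots,-c_m\in C^{\{M\}}(\mathbb R^n)$ be convex. Under the assumptions of Section 2, the logarithmic central path is, for small $\mu$, a convergent curve of finite length.*

*Proof.* Suppose that $\chi(\mu)$ contains a nontrivial segment. The convex functions $f$ and $-\log c_i$ are then affine on it. Since $c_i$ is concave, this forces $c_i$ to be constant there, and then $f$ is constant too. By quasianalyticity, all these functions are constant on the whole line. By convexity they are invariant in its direction, which contradicts the compactness of $S$.

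Thus, for small $\mu$, the path is a bounded continuous curve. Inside a large box it is defined by $c_i(z)>0$ and $\nabla f(z)=\mu\sum_i\nabla c_i(z)/c_i(z)$. Its coordinates are therefore definable, hence monotone near $\mu=0$. □

The logarithmic barrier of affine constraints is self-concordant. So, on a polyhedron, an objective with the property in Theorem 1 or Theorem 2 exists in $C^{\{M\}}$ *if and only if* $M$ is non-quasianalytic.

### The order of the oscillation

From now on $D$ is bounded. After a translation and a scaling, $0\in\operatorname{ri}S$ and $D\subset\Delta$. Fix a $\nu_0$-self-concordant barrier $B_0$ on $D$. One exists by [15, Section 2.5].

**Theorem 6.** *Let $R>0$ satisfy $R\Delta\cap\operatorname{aff}S\subset S$. For each $N\ge2\nu_0/R$ there is a $(\nu_0+4N)$-self-concordant barrier on $D$ such that, for every convex objective with optimal set $S$,*

$$K\subset\frac{4\nu_0}{RN^2}\,\Delta.$$

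*Hence the factor $1/(96\nu^2)$ in (13) cannot be replaced by $o(\nu^{-2})$.*

*Proof.* The function $\Psi(z,\tau)=\tau-\log(\tau^2-|z|^2)$, defined for $\tau>|z|$, is the standard barrier of the second-order cone plus a linear term. It therefore satisfies (2). Its minimum in $\tau$ is attained at $\tau(z)=1+\sqrt{1+|z|^2}$.

Let $\psi(z)=\Psi(z,\tau(z))$. The second and third derivatives of $\psi$ along $v$ equal those of $\Psi$ along $(v,\langle\nabla\tau(z),v\rangle)$, as one sees by differentiating $\partial_\tau\Psi(z,\tau(z))=0$. Thus $\psi$ is convex and satisfies (2) on $\mathbb R^n$. Its gradient is $z/\tau(z)$.

Put $\phi(z)=\psi(Nz)+N|z|^2/2$. This function satisfies (2), and on $\Delta$ we have $|\nabla\phi|\le2N$ and $\nabla^2\phi\succeq N\,\mathrm{Id}$. So $\phi$ satisfies (3) there with parameter $4N$, and $B=B_0+\phi$ is a $(\nu_0+4N)$-self-concordant barrier.

Let $p\in K$, $p\neq0$. Lemma 1(ii), and (5) applied to $B_0$, give in the limit

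$$0\le\nu_0+\langle\nabla\phi(p),q-p\rangle\qquad(q\in S).$$

The vector $\nabla\phi(p)$ is a positive multiple of $p$, of norm at least $N^2|p|/(2+N|p|)$. Taking $q=-Rp/|p|$, we get

$$RN^2|p|\le\nu_0(2+N|p|)\le2\nu_0+\tfrac12RN^2|p|.\qquad\square$$

### The two self-concordance inequalities

The last result builds the classical Tikhonov selection of the least-norm solution (see [2]) into the barrier.

**Theorem 7.** *On the bounded set $D$ there are a barrier satisfying (2) and a barrier satisfying (3), each with the following property. For every convex objective whose optimal set lies in $\partial D$, the central path converges to the optimal point of least norm.*

*Proof.* Add a constant to $B_0$ so that $B_0\ge8\nu_0$. Let $\|v\|_z$ be the local norm of $B_0$. By (4) and $D\subset\Delta$, we have $|v|\le\|v\|_z$. Put

$$B_1=(1+|z|^2)B_0,\qquad B_2=\log B_0+|z|^2.$$

Differentiation gives

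$$B_1''[v,v]\ge\|v\|_z^2-4\sqrt{\nu_0}\,|v|\,\|v\|_z+16\nu_0|v|^2\ge\tfrac12\|v\|_z^2,$$

$$|B_1'''[v,v,v]|\le(10+6\sqrt{\nu_0})\|v\|_z^3.$$

So a large multiple of $B_1$ is a barrier satisfying (2). Similarly,

$$B_2''[v,v]\ge\frac{\|v\|_z^2}{2B_0}+2|v|^2,\qquad\langle\nabla B_2,v\rangle^2\le\frac{2\nu_0\|v\|_z^2}{B_0^2}+8|v|^2\le4B_2''[v,v].$$

So $B_2$ is a barrier satisfying (3).

For either barrier, let $w$ be central and $q$ optimal. Lemma 1(ii), and (5) applied to $B_0$, give

$$\langle w,q-w\rangle\ge-\nu_0/B_0(w).$$

As $\mu\to0$ we have $B_0(w)\to\infty$. Every limit point $p$ therefore satisfies $\langle p,q-p\rangle\ge0$ for all optimal $q$. This characterizes the optimal point of least norm. □
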